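# Fully Aggregative Games with Several Aggregates: Additive up to Four, Nilpotent Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

An aggregator is fully aggregative if the effect of a player's move on it depends only on that player's action and the current aggregate. Cornes and Hartley (2012) proved that a regular scalar aggregator of this kind is a transformed sum. This paper classifies the regular fully aggregative aggregators with $K$ components. Up to a change of coordinates, they are the orbit maps of commuting nilpotent Lie groups. The classification is local for smooth aggregators. Under a solvability condition it is global and needs only continuity.

The Cornes–Hartley theorem extends to $K\le 4$ and fails for every $K\ge5$. The counterexamples are quadratic public-good technologies on networks.

The failure costs at most a factor of two. Whatever the number of players, $2K-1$ sums suffice, and at most $K-1$ players must be tracked individually. Some aggregators need more than $2K-\sqrt{2K}-1$ smooth sums, so the factor is optimal.

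## 1 Introduction

Games with many players become tractable when a few statistics summarize the profile of actions. In applications these statistics are nearly always sums, such as total output or moments of the distribution of firms. Fukasawa (2023) calls a game *multidimensional generalized (fully) aggregative* if its payoffs have the form

$$g_j(a)=\widetilde g_j\Big(a_j,\sum_{i\ne j}h_i(a_i)\Big),\qquad h_i(a_i)\in\mathbb R^m. \tag{1}$$

He shows that continuous games with permutation-invariant payoffs have this form for large $m$, and leaves the study of several aggregates for future work.

His definition is made by analogy with Cornes and Hartley (2012). In their paper, however, additivity is a conclusion. They start from an arbitrary scalar aggregator, require payoffs and marginal payoffs to depend only on the own action and the aggregate, and deduce that the aggregator is a transformed sum. Does this remain true with several aggregates? If it does not, how much is lost by using only sums?

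This paper answers both questions (Section 3). A change in one player's action induces a transformation of the set of aggregates. Transformations due to different players commute, but those due to the same player need not. We show that they generate a nilpotent Lie group. The group is abelian when there are at most four aggregates, and this yields additivity. With five aggregates the Heisenberg group appears. In the worst case, replacing $K$ aggregates by sums takes $(2-o(1))K$ of them.

Section 2 discusses earlier work. Section 4 applies the results to aggregative games and to moment-based state variables, and Section 5 concludes. Appendix A shows that every nilpotent group allowed by the classification occurs. Appendix B contains the proofs of the main statements.

## 2 Literature

The closest result is that of Cornes and Hartley (2012), which concerns one aggregate, scalar actions and at least three players, under differentiability and monotonicity assumptions. It belongs with the theorems of Leontief (1947), Debreu (1960) and Gorman (1968), which derive additivity of a real-valued function from separability. Our solvability condition is modeled on that of Luce and Tukey (1964). More recently, Root and Sadler (2026) derive additively separable utilities in network games. These results concern scalar indices, for which the nonabelian case does not arise.

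A second literature uses several aggregates. Dickson (2017) studies games with one aggregate for each group of players. Fally and Ligon (2025) characterize the preferences for which demand depends on other prices through a few aggregators. Their restrictions come from rationality, whereas ours concerns how the aggregator responds to its own arguments. Wagstaff et al. (2022), Fukasawa (2023) and Syed, Nambiar and Siegel (2026) study representations of all continuous symmetric functions by sums. There the number of sums grows with the number of arguments. We know of no earlier classification of vector-valued fully aggregative aggregators.

Finally, the proofs borrow several tools. The commutator argument in Lemma 1 is familiar from subdirect products of groups (Bridson and Miller, 2009). Lemma 2 is due to Duflo and Vergne (1969). The continuous case relies on the solution of Hilbert's fifth problem (Montgomery and Zippin, 1955). Appendix A uses polynomial sequences in nilpotent groups (Leibman, 1998). The dimension count in Proposition 4(c) is the Ledermann bound of factor analysis (Shapiro, 1982).

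## 3 Representation of fully aggregative aggregators

Let $\mathcal J=\{1,\dots,J\}$ be the set of players, with $J\ge3$. Player $j$ chooses $a_j$ from a nonempty open convex subset $A_j$ of a Euclidean space. Put $A=\prod_jA_j$. An *aggregator* is a map $t:A\to\mathbb R^K$ with $K\ge1$. For a group $P\subset\mathcal J$, write $a=(a_P,a_{-P})$, and let $D_Pt$ be the derivative with respect to $a_P$. Smooth means $C^\infty$.

We treat a differentiable and a continuous setting together.

**Definition 1.** An aggregator is *regular and fully aggregative* if it satisfies one of the following conditions.

**(D)** The map $t$ is smooth. For each $j$, the derivative $D_jt(a)$ depends only on $(a_j,t(a))$. Every group of $J-2$ players controls $t$. Here $P$ *controls* $t$ if $D_Pt$ has rank $K$ everywhere.

**(C)** The map $t$ is continuous, with open image $M\subset\mathbb R^K$. For each $j$, the updated value $t(b,a_{-j})$ depends only on $(b,a_j,t(a))$. Every group of $J-2$ players controls $t$. Here $P$ *controls* $t$ if, for every $a_{-P}$, the map $a_P\mapsto t(a_P,a_{-P})$ is open and onto $M$.

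**Remark 1.** The requirement on $D_jt$ in (D) holds exactly when, in every smooth game with payoffs $u_j(a_j,t(a))$, marginal payoffs depend only on $(a_j,t(a))$. One direction is the chain rule. For the other, let $u_j$ be a component of $t$. The control requirement is the regularity assumption. For $K=1$ it says that at least three players have a nonzero marginal effect at each profile, as in Cornes and Hartley (2012). If it holds at one profile, it holds on a product neighborhood of that profile.

**Definition 2.** An aggregator is *a function of $m$ sums* if

$$t(a)=\psi\Big(\sum_{j}h_j(a_j)\Big),\qquad h_j:A_j\to\mathbb R^m.$$

It is *additive* if this holds with $m=K$.

All representations in Propositions 1–3 have the following meaning. Under (C), the maps are continuous and the identity holds on all of $A$. Under (D), the maps are smooth and the identity holds near any given profile. In the latter case only the outer map depends on the profile.

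**Definition 3.** A *Lie model* of dimension $K$ consists of finite-dimensional real Lie algebras $\mathfrak g_1,\dots,\mathfrak g_J$ and a subalgebra $\mathfrak h$ of codimension $K$ in $\mathfrak g=\bigoplus_j\mathfrak g_j$ such that

$$\mathfrak h\cap\mathfrak g_j=0\ \text{ for all }j,\qquad \mathfrak h+\mathfrak g_P=\mathfrak g\ \text{ whenever }|P|=J-2. \tag{2}$$

Here $\mathfrak g_P=\bigoplus_{j\in P}\mathfrak g_j$.

By Lemma 1 in Appendix B, each $\mathfrak g_j$ is nilpotent of class at most $J-2$. Let $G_j$ be its simply connected Lie group, and put $G=\prod_jG_j$ and $H=\exp\mathfrak h$. The quotient $G/H$ is diffeomorphic to $\mathbb R^K$. Any maps $\gamma_j:A_j\to G_j$ define an aggregator

$$\widehat t(a)=\gamma_1(a_1)\cdots\gamma_J(a_J)H\in G/H. \tag{3}$$

When $G$ is abelian, this is a sum of vectors.

**Proposition 1 (Classification).** *Every regular fully aggregative aggregator has the form $t=\chi\circ\widehat t$ for a Lie model of dimension $K$. The map $\chi$ is a local diffeomorphism under (D), and a covering map onto $M$ under (C). The model can be chosen so that $\mathfrak h+\mathfrak g_P=\mathfrak g$ for every controlling group $P$.*

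*Conversely, every map (3) has the updating property in (C). If $A_j=\mathfrak g_j$ and $\gamma_j=\exp$, it satisfies both (C) and (D).*

The next result converts this description into sums.

**Proposition 2 (At most $2K-1$ sums).** *Let $t$ be regular and fully aggregative. There are integers $r_j\ge0$ and $s\ge1$ with $\sum_jr_j+s\le K$, and maps $x_j:A_j\to\mathbb R^{2r_j}$ and $w_j:A_j\to\mathbb R^s$, such that*

$$t(a)=\psi\Big(x_1(a_1),\dots,x_J(a_J),\ \sum_jw_j(a_j)\Big). \tag{4}$$

*In particular, at most $K-1$ players have $r_j>0$, and $t$ is a function of $2K-1$ sums.*

Call players $i\ne j$ *twins* if $A_i=A_j$ and exchanging their actions leaves $t$ unchanged.

**Proposition 3 (Additivity).** *A regular fully aggregative aggregator is additive in each of the following cases.*

*(a) $K\le4$.*

*(b) For each player, the other players contain two disjoint controlling groups. This includes $J=3$.*

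*(c) Every player has a twin.*

*(d) Condition (D) holds and all actions are scalar.*

The following example shows that some such assumption is needed.

**Example 1 (Public goods on a network).** Let $W$ be a symmetric $J\times J$ matrix with zero diagonal. Player $j$ chooses $a_j=(p_j,q_j,z_j)\in\mathbb R^3$. Here $p_j$ is an effort with spillovers, $q_j$ is a contribution to a local good, and $z_j$ is a contribution to a common good. The $K=J+1$ aggregates are

$$t_k=q_k+(Wp)_k\quad(k=1,\dots,J),\qquad t_0=\sum_jz_j+\tfrac12p^\top Wp. \tag{5}$$

Denote this aggregator by $t^W$. If player $j$ adds $(\pi,\kappa,\zeta)$ to her action, then

$$t_j\mapsto t_j+\kappa,\qquad t_k\mapsto t_k+W_{kj}\pi\quad(k\ne0,j),\qquad t_0\mapsto t_0+\zeta+\pi(t_j-q_j). \tag{6}$$

The update therefore depends only on her own actions and the aggregate.

Call $W$ *admissible* if, for all $i\neq j$, the submatrix with rows $\{i,j\}$ and columns $P=\mathcal J\setminus\{i,j\}$ has rank two. In that case $p_P$ can be used to set $(t_i,t_j)$, then $q_P$ to set the other local goods, and then $z_P$ to set $t_0$. So $a_P\mapsto t^W(a)$ is a submersion onto $\mathbb R^K$, and $t^W$ satisfies both (C) and (D).

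The number of sums that $t^W$ needs is governed by

$$\mu(W)=\max\big\{\dim\ker(W_{TT}+\Delta):\ T\subset\mathcal J,\ \Delta\text{ a real diagonal matrix}\big\},$$

where $W_{TT}$ is the principal submatrix indexed by $T$.

**Proposition 4 (Sharpness).** *Let $W$ be admissible.*

*(a) On no nonempty open set is $t^W$ a function of $K$ sums with continuous $h_j$.*

*(b) On every nonempty open set, the least number of sums representing $t^W$ with $\psi$ and $h_j$ of class $C^2$ is exactly $2K-1-\mu(W)$. This number is attained globally by polynomials.*

*(c) If $J\ge4$, almost every $W$ is admissible and satisfies $\mu(W)(\mu(W)+1)\le2J$.*

Let $m^*(K)$ be the largest number of smooth sums needed locally by an aggregator satisfying (D). Propositions 2–4 give $m^*(K)=K$ for $K\le4$. For $K\ge5$ they give

$$K<2K-1-\Big\lfloor\frac{\sqrt{8K-7}-1}{2}\Big\rfloor\le m^*(K)\le2K-1.$$

**Example 2 (Five aggregates that need seven sums).** Take four players on a weighted cycle:

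$$t_1=q_1+p_2+2p_4,\quad t_2=q_2+p_1+p_3,\quad t_3=q_3+p_2+p_4,\quad t_4=q_4+2p_1+p_3,$$

$$t_0=z_1+z_2+z_3+z_4+p_1p_2+p_2p_3+p_3p_4+2p_4p_1.$$

The minors with rows $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and complementary columns are $-2$, $-1$, $1$. Hence $W$ is admissible, and $W+\Delta$ always has rank at least two. Any three players include a linked pair, so no $3\times3$ matrix $W_{TT}+\Delta$ vanishes. Thus $\mu(W)\le2$, with equality at $T=\{1,3\}$. Exactly seven smooth sums are needed. By Proposition 3, there is no counterexample with fewer aggregates or fewer players.

**Remark 2.** If every group of $k$ players controls $t$, Proposition 3(b) gives additivity when $J\ge2k+1$. This threshold is sharp for every $k\ge2$. Indeed, for $J=2k$ and almost every $W$, all blocks $W_{-P,P}$ with $|P|=k$ are invertible. Every group of $k$ players then controls $t^W$.

## 4 Game-theoretic applications

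### 4.1 Aggregative games

Consider payoffs $g_j(a)=u_j(a_j,t(a))$. Under (D), player $j$'s first-order condition involves only $a_j$ and the aggregate $y$. Suppose it can be solved as $a_j=R_j(y)$. Then every interior equilibrium comes from a solution of

$$y=t(R_1(y),\dots,R_J(y)),$$

a system in $K$ unknowns. This reduction does not use additivity. The following statement compares it with the representation (1).

**Corollary 1.** *(a) If $t$ is regular and fully aggregative, the game has the form (1) with $m=2K-1$, globally under (C) and locally under (D). In the cases of Proposition 3, one can take $m=K$.*

*(b) For every $K\ge5$, there is such a game with polynomial payoffs for which every smooth representation (1), even a local one, has $m>2K-\sqrt{2K}-1$.*

Thus Fukasawa's definition covers all these games, with no symmetry assumption and with a dimension independent of $J$. It can, however, nearly double the number of aggregates.

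### 4.2 Moment-based Markov equilibrium

In the equilibrium concept of Ifrach and Weintraub (2017), firms track a few dominant rivals individually and summarize the others by moments. Proposition 2 gives a reason for this form of state variable.

Read $a_j$ as the state of firm $j$, and $t$ as a summary of the industry. The updating property in (C) says that when one firm's state changes, the summary can be revised without consulting any other firm. By (4), every summary satisfying (C) is a function of individual data on at most $K-1$ firms and of at most $K$ generalized moments. If the summary is permutation invariant, Proposition 3(c) shows that $K$ moments suffice and no firm need be singled out.

## 5 Conclusions

Regular fully aggregative aggregators come from nilpotent Lie groups. They are additive up to dimension four, and need not be from dimension five on. Restricting attention to sums costs an asymptotically optimal factor of two.

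Two quantitative questions remain open. We have placed $2K-m^*(K)$ between $1$ and $\sqrt{2K}+1$ for $K\ge5$, but have not determined its order of growth. Also, the lower bound of order $2K$ is proved for $C^2$ representations. For continuous representations we have proved only that $K$ sums can fail to suffice.

## Appendix A. Additional results

Under (C), each move of player $j$ induces an *update map* $t(a)\mapsto t(b,a_{-j})$ of $M$. The bound on the nilpotency class of these maps cannot be improved.

**Proposition 5.** *Let $L$ be a nontrivial simply connected nilpotent Lie group of class $c\le J-2$. There is an aggregator satisfying (C) and (D) for which the update maps of each player form a group isomorphic to $L$.*

*Proof.* Let $\mathfrak l$ be the Lie algebra of $L$. Put $\mathfrak l_0=\mathfrak l_1=\mathfrak l$ and $\mathfrak l_{k+1}=[\mathfrak l,\mathfrak l_k]$ for $k\ge1$. Take $\mathfrak g_j=\mathfrak l$ for every $j$, and

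$$\mathfrak h=\Big\{(\xi(1),\dots,\xi(J)):\ \xi(u)=\sum_{k=0}^cu^k\xi_k,\ \xi_k\in\mathfrak l_k\Big\}.$$

This is a subalgebra, because $[\mathfrak l_k,\mathfrak l_l]\subset\mathfrak l_{k+l}$. Affine polynomials show that it projects onto every pair of factors. It meets each factor trivially, since a polynomial of degree at most $J-2$ with $J-1$ zeros vanishes. So (2) holds.

Apply the converse in Proposition 1 with $\gamma_j=\exp$. The update maps of player $j$ are the translations of $G/H$ by $G_j$. This action is faithful, because $G_j\cap H$ is trivial. ∎

## Appendix B. Proofs

We use the following facts about a simply connected nilpotent Lie group $G$ (Corwin and Greenleaf, 1990, Sections 1.1–1.2). Its exponential map is a diffeomorphism. For a subalgebra $\mathfrak r$ of codimension $k$, the set $\exp\mathfrak r$ is a closed subgroup. Moreover, there is a smooth map $\sigma:\mathbb R^k\to G$ such that

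$$\mathbb R^k\times\mathfrak r\to G,\qquad (x,Z)\mapsto\sigma(x)\exp Z \tag{7}$$

is a diffeomorphism.

### B.1 Proof of Proposition 1

**Lemma 1.** *In a Lie model, every iterated bracket of $J-1$ elements of $\mathfrak g_j$ vanishes.*

*Proof.* Label the elements $Z_k$, for $k\ne j$. By (2), there is $\eta_k\in\mathfrak h$ with $j$-th component $Z_k$ and $k$-th component zero. The corresponding bracket of the $\eta_k$ has zero $k$-th component for every $k\ne j$. It therefore lies in $\mathfrak h\cap\mathfrak g_j=0$. Its $j$-th component is the given bracket. ∎

Fix a profile $a^0$ such that $a_i^0=a_j^0$ whenever $A_i=A_j$. Put $y^0=t(a^0)$.

#### The differentiable case

For vector fields on $\mathbb R^K$, use the bracket $[Y,Z]=DY\cdot Z-DZ\cdot Y$, which is the negative of the usual one. Greek indices label the scalar coordinates of $a$.

*Step 1: different players commute.* The maps $a\mapsto(a_j,t(a))$ and $a\mapsto(a_i,a_j,t(a))$ are submersions. Their images $\mathcal O_j$ and $\mathcal O_{ij}$ are therefore open. If $\alpha$ belongs to player $j$, then

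$$\partial_\alpha t(a)=X_\alpha(a_j,t(a))$$

for a function $X_\alpha$ on $\mathcal O_j$. This function is smooth, because submersions have smooth local sections. We view it as a vector field in $y$ with parameter $a$.

Equality of the mixed partial derivatives of $t$ gives

$$\partial_\alpha X_\beta-\partial_\beta X_\alpha=[X_\alpha,X_\beta] \tag{8}$$

at every point $(a,t(a))$. This equation involves only $y$ and the actions of at most two players. Hence it holds throughout the open set

$$\mathcal O=\{(a,y):(a_i,a_j,y)\in\mathcal O_{ij}\text{ for all }i\ne j\},$$

which contains the graph of $t$. If $\alpha$ and $\beta$ belong to different players, the left side of (8) vanishes. So $[X_\alpha,X_\beta]=0$ on $\mathcal O$.

*Step 2: transport to the base point.* Equation (8) is the Frobenius condition for the system

$$\partial_\alpha\Phi(a,y)=X_\alpha(a,\Phi(a,y)),\qquad\Phi(a^0,y)=y.$$

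Let $A'\ni a^0$ be a product of open convex sets with compact closure in $A$. For $a\in A'$, integrate the system along the segment from $a^0$ to $a$. The solution starting at $y^0$ is $t$. By compactness, the solutions starting in a small ball around $y^0$ exist and stay in $\mathcal O$. By (8), the resulting map $\Phi$ solves the full system. Each $\Phi_a=\Phi(a,\cdot)$ is a local diffeomorphism, and its germ at $y^0$ does not depend on $A'$.

Define germs of vector fields at $y^0$ by

$$Y_\alpha(a)=\Phi_a^*X_\alpha=(D_y\Phi)^{-1}\partial_\alpha\Phi.$$

Differentiating the pullback and using (8) gives

$$\partial_\alpha Y_\beta=\Phi_a^*\big(\partial_\alpha X_\beta-[X_\alpha,X_\beta]\big)=\Phi_a^*(\partial_\beta X_\alpha).$$

This vanishes when $\alpha$ and $\beta$ belong to different players. Thus $Y_\beta$ depends only on the action of its own player. The same formula yields

$$\partial_\alpha Y_\beta-\partial_\beta Y_\alpha+[Y_\alpha,Y_\beta]=0. \tag{9}$$

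Pullback preserves brackets. So for $i\ne j$, Step 1 gives $[Y_\alpha(a_i),Y_\beta(a_j)]=0$ for all $a_i$ and $a_j$.

*Step 3: the Lie model.* Let $\mathfrak g_j$ be the Lie algebra generated by the germs $Y_\alpha(a_j)$, where $a_j\in A_j$ and $\alpha$ belongs to $j$. These algebras commute with one another.

Suppose that $Z\in\mathfrak g_j$ vanishes at $y^0$. It commutes with the finitely many fields $Y_\beta(a^0)$ of the other players. Their values $\partial_\beta t(a^0)$ at $y^0$ span $\mathbb R^K$. Their flows preserve $Z$ and carry $y^0$ to every nearby point, so $Z=0$. Evaluation at $y^0$ is therefore injective on $\mathfrak g_j$. In particular, $\dim\mathfrak g_j\le K$.

On the abstract direct sum $\mathfrak g=\bigoplus_j\mathfrak g_j$, define

$$\rho(Z_1,\dots,Z_J)=\sum_jZ_j(y^0),\qquad\mathfrak h=\ker\rho.$$

Summation of germs is a Lie homomorphism, and the germs vanishing at $y^0$ form a subalgebra. Hence $\mathfrak h$ is a subalgebra. We have just seen that $\mathfrak h\cap\mathfrak g_j=0$. Also $\rho(\mathfrak g_P)=\mathbb R^K$ for every controlling group $P$. This gives a Lie model with the stated property.

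*Step 4: integration.* Let $\theta_j=\sum_\alpha Y_\alpha\,da_\alpha$, where the sum runs over the coordinates of player $j$. Since evaluation at $y^0$ is injective, $\theta_j$ is a smooth $\mathfrak g_j$-valued one-form on $A_j$. Equation (9) is its Maurer–Cartan equation. By Cartan's theorem, such a form on a simply connected manifold equals $\gamma_j^{-1}d\gamma_j$ for a smooth map $\gamma_j:A_j\to G_j$ (Sharpe, 1997, Chapter 3).

Put $\theta=(\theta_1,\dots,\theta_J)$. The definition of $Y_\alpha$ gives

$$dt(a)\,v=D_y\Phi(a,y^0)\,\rho(\theta(v)). \tag{10}$$

So $dt(a)v=0$ exactly when $\theta(v)\in\mathfrak h$, that is, when $d\widehat t(a)v=0$. Thus $t$ and $\widehat t$ are submersions with the same kernels. Near each profile, they differ by a local diffeomorphism.

#### The continuous case

*Step 1: update maps.* For $b\in A_j$, the map $\pi_b:a_{-j}\mapsto t(b,a_{-j})$ is continuous, open and onto $M$. By the updating property, its partition into level sets does not depend on $b$. Hence

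$$\pi_b=\gamma_j(b)\circ\pi_{a_j^0}$$

for a homeomorphism $\gamma_j(b)$ of $M$. The map $(b,y)\mapsto\gamma_j(b)y$ is continuous, because $\mathrm{id}\times\pi_{a_j^0}$ is an open surjection. So $\gamma_j$ is a continuous map into $\mathrm{Homeo}(M)$. With the compact-open topology, this is a separable metrizable topological group.

For $i\ne j$, both $\gamma_i(b)\gamma_j(b')$ and $\gamma_j(b')\gamma_i(b)$ send $t(a_i^0,a_j^0,c)$ to $t(b,b',c)$. The former points cover $M$, so the two products are equal. Changing one action at a time gives

$$t(a)=\gamma_1(a_1)\cdots\gamma_J(a_J)y^0.$$

Let $\Gamma_j$ be the closed subgroup generated by $\gamma_j(A_j)$. These groups are connected and commute with one another. For a controlling group $P$, the product $\prod_{j\in P}\Gamma_j$ acts transitively on $M$. Each $\Gamma_j$ commutes with a transitive group, and therefore acts freely.

*Step 2: local compactness.* Fix $j$, and put $\delta(c)=\prod_{i\ne j}\gamma_i(c_i)$. The map $c\mapsto\delta(c)y^0$ is open and onto $M$. Hence every compact subset of $M$ lies in the image of a compact set. For $g\in\Gamma_j$,

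$$g\,\delta(c)y^0=\delta(c)\,gy^0.$$

It follows that if $g_n\in\Gamma_j$ and $g_ny^0$ converges in $M$, then $g_n$ converges uniformly on compact sets to a continuous map $M\to M$.

Now suppose only that $g_ny^0$ stays in a compact neighborhood of $y^0$. After passing to a subsequence, $g_ny^0=\delta(c_n)y^0$ with $c_n$ convergent. Then $g_n^{-1}y^0=\delta(c_n)^{-1}y^0$ converges as well. So both $g_n$ and $g_n^{-1}$ converge uniformly on compact sets, and their limits are mutually inverse. Thus $g_n$ converges in $\Gamma_j$. This proves that $\Gamma_j$ is locally compact.

*Step 3: the Lie model.* We use two standard consequences of the solution of Hilbert's fifth problem (Montgomery and Zippin, 1955; Tao, 2014).

- A connected, second countable, locally compact group that acts continuously, faithfully and transitively on a manifold is a Lie group.
- A locally compact group that admits a continuous injective homomorphism into a Lie group is a Lie group.

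The first applies to the quotient of $\prod_j\Gamma_j$ by the kernel of its action on $M$. Each $\Gamma_j$ injects into this quotient, so it is a Lie group by the second.

Let $G_j$ be the universal cover of $\Gamma_j$. Since $A_j$ is convex, $\gamma_j$ lifts continuously to $G_j$. Let $H'$ be the stabilizer of $y^0$ in $G=\prod_jG_j$, and let $\mathfrak h$ be its Lie algebra. Then $G/H'$ is homeomorphic to $M$, so $\mathfrak h$ has codimension $K$. Freeness of $\Gamma_j$ gives $\mathfrak h\cap\mathfrak g_j=0$. Transitivity gives $\mathfrak h+\mathfrak g_P=\mathfrak g$ for every controlling group $P$.

This is a Lie model. The group $H=\exp\mathfrak h$ is the identity component of $H'$. The covering $\chi:G/H\to G/H'\cong M$ satisfies $t=\chi\circ\widehat t$.

#### The converse

The factors of $G$ commute, so

$$\widehat t(b,a_{-j})=\gamma_j(b)\gamma_j(a_j)^{-1}\widehat t(a).$$

This is the updating property. For smooth $\gamma_j$, differentiation at $b=a_j$ shows that $D_j\widehat t$ depends only on $(a_j,\widehat t(a))$.

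If $|P|=J-2$, the normal subgroup $G_P=\prod_{j\in P}G_j$ satisfies $G_PH=G$, by (2). Its orbit maps are therefore submersions onto $G/H$. When $\gamma_j=\exp$, this says that $P$ controls $\widehat t$ in both senses. ∎

### B.2 Proof of Propositions 2 and 3

For a linear form $\lambda$ on a Lie algebra, put $B_\lambda(Y,Z)=\lambda([Y,Z])$. We include the short proof of the following known fact.

**Lemma 2 (Duflo and Vergne, 1969).** *If $\lambda$ maximizes the rank of $B_\lambda$ on a finite-dimensional real Lie algebra, then $\ker B_\lambda$ is abelian.*

*Proof.* Choose a complement to $\ker B_\lambda$, and let $\nu$ be any linear form. For small $\varepsilon$, the form $B_\lambda+\varepsilon B_\nu$ is nondegenerate on the complement. By maximality of the rank, its Schur complement vanishes. That Schur complement is $\varepsilon B_\nu|_{\ker B_\lambda}+O(\varepsilon^2)$. Hence $\nu([Y,Z])=0$ for all $Y,Z\in\ker B_\lambda$ and all $\nu$. ∎

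**Proof of Proposition 2.** Take the model from Proposition 1, and let $\rho:\mathfrak g\to\mathfrak g/\mathfrak h$ be the quotient map. Since $\mathfrak h\cap\mathfrak g_j=0$, restriction maps the annihilator $\mathfrak h^\perp$ onto $\mathfrak g_j^*$. Maximal rank is a nonempty Zariski-open condition. We can therefore choose one $\lambda\in\mathfrak h^\perp$ whose restriction to every $\mathfrak g_j$ satisfies the hypothesis of Lemma 2.

Let $2r_j$ be the rank of $B_\lambda$ on $\mathfrak g_j$, and let $\mathfrak r_j$ be its kernel there. Put

$$r=\sum_jr_j,\qquad\mathfrak r=\bigoplus_j\mathfrak r_j,\qquad s=\dim\rho(\mathfrak r).$$

By Lemma 2, $\mathfrak r$ is abelian. Some $\mathfrak g_j$ is nonzero. Being nilpotent, it has a nonzero center, which lies in $\mathfrak r_j$. Since $\rho$ is injective on $\mathfrak g_j$, we get $s\ge1$.

The form $B_\lambda$ is symplectic on the $2r$-dimensional space $\mathfrak g/\mathfrak r$. The image $\overline{\mathfrak h}$ of $\mathfrak h$ is isotropic, because $\lambda$ vanishes on the subalgebra $\mathfrak h$. Thus $\dim\overline{\mathfrak h}\le r$, and

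$$K=\dim\frac{\mathfrak g}{\mathfrak h+\mathfrak r}+\dim\frac{\mathfrak h+\mathfrak r}{\mathfrak h}=(2r-\dim\overline{\mathfrak h})+s\ge r+s. \tag{11}$$

By (7), write

$$\gamma_j(a_j)=\sigma_j(x_j(a_j))\exp Z_j(a_j),\qquad x_j(a_j)\in\mathbb R^{2r_j},\quad Z_j(a_j)\in\mathfrak r_j.$$

Put $w_j=\rho(Z_j)\in\rho(\mathfrak r)\cong\mathbb R^s$. Choose a linear right inverse $\iota:\rho(\mathfrak r)\to\mathfrak r$ of $\rho|_{\mathfrak r}$. Then $\sum_jZ_j-\iota(\sum_jw_j)$ lies in $\mathfrak r\cap\mathfrak h$. The factors $G_j$ commute and $\mathfrak r$ is abelian, so

$$\widehat t(a)=\Big(\prod_j\sigma_j(x_j)\Big)\exp\Big(\iota\sum_jw_j\Big)H.$$

Composing with $\chi$ proves (4). Each coordinate of an $x_j$ is a sum with only one nonzero term. By (11), the total number of sums is $2r+s\le2K-s\le2K-1$. ∎

**Proof of Proposition 3.** If $r=0$, then (4) is an additive representation. This holds in particular when every $\mathfrak g_j$ is abelian.

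(a) By (2), $\mathfrak h$ projects onto $\mathfrak g_i\oplus\mathfrak g_j$ for all $i\ne j$. Hence $\overline{\mathfrak h}$ projects onto $(\mathfrak g_i/\mathfrak r_i)\oplus(\mathfrak g_j/\mathfrak r_j)$, and

$$r\ge\dim\overline{\mathfrak h}\ge2r_i+2r_j.$$

Suppose that some $r_i>0$. Since $r\ge2r_i$, another player has $r_j>0$. Then $r\ge4$, and (11) gives $K\ge5$.

(b) Let $P$ and $P'$ be disjoint controlling groups not containing $j$. For $Z,Z'\in\mathfrak g_j$, choose $\eta\in\mathfrak h\cap(Z+\mathfrak g_P)$ and $\eta'\in\mathfrak h\cap(Z'+\mathfrak g_{P'})$. Then $[Z,Z']=[\eta,\eta']\in\mathfrak h\cap\mathfrak g_j=0$.

(c) Let $i$ and $j$ be twins, and recall that $a_i^0=a_j^0$. Under (C), the two players have the same update maps. So $\Gamma_i=\Gamma_j$, and this group commutes with itself.

Under (D), they have the same fields $X_\alpha$. Moving either player alone from the base action to $b$ therefore gives the same map $\Phi_a$. So $\mathfrak g_i$ and $\mathfrak g_j$ coincide as algebras of germs, and this algebra commutes with itself.

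(d) Each $A_j$ is an interval. Hence the $\mathbb R^K$-valued one-form $\rho\circ\theta_j$ in (10) equals $dh_j$ for a smooth map $h_j:A_j\to\mathbb R^K$. By (10), $t$ and $\sum_jh_j$ are submersions with the same kernels. They therefore differ locally by a diffeomorphism. ∎

### B.3 Proof of Proposition 4

Write $t=t^W$ and $\mu=\mu(W)$.

(a) Suppose that $t=\psi\circ h$ near $a$, where $h=\sum_jh_j$ is continuous with values in $\mathbb R^K$. Let $\sigma$ be a continuous local section of $t$ through $a$, and put $\phi=h\circ\sigma$. Since $\psi\circ\phi$ is the identity, $\phi$ is injective. By invariance of domain, its image is a neighborhood of $h(a)$. For $a'$ near $a$, we can therefore write $h(a')=\phi(y)$. Applying $\psi$ gives $y=t(a')$. Thus $h=\phi\circ t$ near $a$.

Let $U_b$ be the update map (6) for a move of player $j$ from $a_j$ to a nearby action $b$. The other players can produce every aggregate $y$ near $t(a)$ by small moves. Hence

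$$\phi(U_by)=\phi(y)+h_j(b)-h_j(a_j).$$

So the maps $U_b$ commute near $t(a)$. However, take the increments $(\pi,0,0)$ and $(0,\kappa,0)$. By (6), the two compositions of their update maps differ by $\pi\kappa$ in the coordinate $t_0$. This is a contradiction.

(b) *Lower bound.* Suppose that $t=\psi\circ h$ near $a$, with $m$ sums and maps of class $C^2$. Put $N=\ker dh(a)$. Then $\dim N\ge3J-m$ and $N\subset\ker dt(a)$. By the chain rule,

$$\nabla^2t_0=dh^\top(\nabla^2\psi_0)\,dh+B,$$

where $B$ is symmetric and block diagonal, with one $3\times3$ block $B_j$ for each player.

Let $v=(\dot p,\dot q,\dot z)\in N$. Then $(\nabla^2t_0)v=Bv$ and $\dot q=-W\dot p$. Therefore

$$B_jv_j=((W\dot p)_j,0,0)=(-\dot q_j,0,0).$$

Symmetry of $B_j$ now gives

$$\dot p_j\dot q_j'=\dot p_j'\dot q_j\qquad\text{for all }v,v'\in N\text{ and all }j. \tag{12}$$

Let $T$ be the set of players for whom $\dot p_j$ is not identically zero on $N$. For $j\in T$, (12) yields a number $\Delta_j$ such that $\dot q_j=\Delta_j\dot p_j$ on $N$. Thus $\dot p$ is supported on $T$ and satisfies $(W_{TT}+\Delta)\dot p_T=0$.

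The image of $N$ under $v\mapsto\dot p$ therefore has dimension at most $\mu$. On the kernel of this map, $\dot q=0$ and $\sum_j\dot z_j=0$. Hence $\dim N\le\mu+J-1$. It follows that

$$m\ge2J+1-\mu=2K-1-\mu.$$

*Upper bound.* Choose $T$ and $\Delta$ attaining $\mu$, and put $R=\mathcal J\setminus T$. Using $(Wp)_R=t_R-q_R$, we obtain

$$t_0=\Big[\sum_jz_j-\tfrac12\sum_{j\in T}\Delta_jp_j^2-\sum_{j\in R}p_jq_j\Big]+\tfrac12p_T^\top(W_{TT}+\Delta)p_T+p_R^\top t_R-\tfrac12p_R^\top W_{RR}\,p_R.$$

The bracket is one sum. The next term is a polynomial in $|T|-\mu$ linear forms. The remaining terms, and the other components of $t$, are polynomials in $p_R$ and $t_1,\dots,t_J$. Every linear form is a sum. The total is

$$1+(|T|-\mu)+|R|+J=2J+1-\mu.$$

(c) For $J\ge4$, each rank condition in the definition of admissibility fails only on a proper algebraic subset.

Fix $T$ and $k\le|T|$. The symmetric $|T|\times|T|$ matrices of nullity $k$ form a manifold of codimension $k(k+1)/2$. Subtracting an arbitrary diagonal matrix adds at most $|T|$ parameters. If $k(k+1)/2>|T|$, the resulting set has measure zero. This set is invariant under changes of the diagonal. By Fubini's theorem, it also has measure zero among the matrices with zero diagonal. A finite union over $T$ and $k$ proves the claim. ∎

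### B.4 Proof of Corollary 1

(a) Given $t=\psi(\sum_jh_j)$, put $\widetilde g_j(a_j,w)=u_j\big(a_j,\psi(h_j(a_j)+w)\big)$.

(b) Take $J=K-1$ and $W$ as in Proposition 4(c), so that $\mu(W)<\sqrt{2K}$. Give these players any polynomial payoffs $u_j(a_j,t^W)$. Add a player $0$ who does not affect the aggregate, chooses a forecast $a_0\in\mathbb R^K$, and receives $-\|a_0-t^W\|^2$. Conditions (C) and (D) still hold for the enlarged set of players.

Suppose that (1) holds with smooth maps. Differentiating player $0$'s payoff at a fixed $a_0$ gives

$$t^W=a_0+\tfrac12\nabla_{a_0}\widetilde g_0\Big(a_0,\sum_{j=1}^Jh_j(a_j)\Big).$$

By Proposition 4(b), $m\ge2K-1-\mu(W)>2K-\sqrt{2K}-1$. ∎

## References

Bridson, M. R. and Miller, C. F. (2009). Structure and finiteness properties of subdirect products of groups. *Proceedings of the London Mathematical Society*, 98:631–651.

Cornes, R. and Hartley, R. (2012). Fully aggregative games. *Economics Letters*, 116:631–633.

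Corwin, L. and Greenleaf, F. P. (1990). *Representations of Nilpotent Lie Groups and Their Applications, Part I*. Cambridge University Press.

Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959*. Stanford University Press.

Dickson, A. (2017). Multiple-aggregate games. Strathclyde Discussion Papers in Economics, 17-01.

Duflo, M. and Vergne, M. (1969). Une propriété de la représentation coadjointe d'une algèbre de Lie. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 268:583–585.

Fally, T. and Ligon, E. (2025). Consumer demand with price aggregators and low-rank cross-price effects. Working paper, UC Berkeley.

Fukasawa, T. (2023). The use of symmetry for models with variable-size variables. arXiv:2311.08650.

Gorman, W. M. (1968). The structure of utility functions. *Review of Economic Studies*, 35:367–390.

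Ifrach, B. and Weintraub, G. Y. (2017). A framework for dynamic oligopoly in concentrated industries. *Review of Economic Studies*, 84:1106–1150.

Leibman, A. (1998). Polynomial sequences in groups. *Journal of Algebra*, 201:189–206.

Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica*, 15:361–373.

Luce, R. D. and Tukey, J. W. (1964). Simultaneous conjoint measurement: A new type of fundamental measurement. *Journal of Mathematical Psychology*, 1:1–27.

Montgomery, D. and Zippin, L. (1955). *Topological Transformation Groups*. Interscience.

Root, J. and Sadler, E. (2026). A theory of network games, Part 1: Utility representations. arXiv:2602.16071.

Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika*, 47:187–199.

Sharpe, R. W. (1997). *Differential Geometry: Cartan's Generalization of Klein's Erlangen Program*. Springer.

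Syed, A., Nambiar, A. and Siegel, J. W. (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

Tao, T. (2014). *Hilbert's Fifth Problem and Related Topics*. American Mathematical Society.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A. and Posner, I. (2022). Universal approximation of functions on sets. *Journal of Machine Learning Research*, 23(151):1–56.
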